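# What Can Leakage Buy? The Cost of Protecting Duplicated Works in Continually Released Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $(\alpha,\beta,k)$-piecewise information limited (PIL) if it reveals at most $\alpha$ bits of $\beta$-approximate max information about any $k$ entries of its data. We ask how much accuracy this standard costs when a model is retrained and released indefinitely, and we answer in all three parameters. For every infinite hypothesis class of finite Littlestone dimension, the optimal total prediction loss is of order $k(1+2^{-\alpha}/\beta)$. Thus each bit of leakage roughly halves the loss until $\alpha$ reaches $\log(1/\beta)$, after which the loss meets a floor. We determine the floor asymptotically exactly. It is $(1-\beta)rk$, where $r$ is an integer that we call the star rank of the class. The leakage needed to approach it does not depend on $k$ or on the number of releases. A noiseless learner with finite leakage already has loss $rk+O(\sqrt{k\log k})$. In contrast, a learner that obtains its guarantee from differential privacy has loss $\Omega(k/\beta)$ for every $\alpha$.

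## 1 Introduction

Deployed models are retrained as data arrives, and an observer may keep every release. Their training data also contains repeated works, which are the ones most likely to be regurgitated (Kandpal et al., 2022). A useful protection guarantee should therefore cover many copies of a work and an unlimited number of releases.

Anonymous (2026) recently proposed PIL as a standard for copyright and reconstruction protection. In this work, we determine what it costs to meet this standard across all releases.

**Duplicated works.** PIL has one parameter for the number of protected entries and a separate one for the number of leaked bits. A designer might hope to protect more duplicates by conceding more bits, with no further loss of accuracy. We show how far this exchange can go.

**Noiseless mechanisms.** PIL admits deterministic mechanisms whose output takes few values once all but $k$ entries are fixed. Anonymous (2026) illustrates them with histograms and hyperparameter tuning, and asks how to use them more substantially in training. We show that, in the online setting, they can carry out the whole of training with asymptotically optimal accuracy.

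**Differential privacy.** The other source of PIL algorithms in that work is differential privacy (DP). Classes of finite Littlestone dimension $d$ have DP online learners (Golowich & Livni, 2021; Lyu, 2025; see also Sanyal, 2026). For small $\delta$, however, the number of mistakes must grow with the horizon (Cohen et al., 2024; Dmitriev et al., 2024; Li et al., 2024). One can avoid this growth by using each entry with probability only $\beta/k$, following an observation of Cohen et al. (2024). That gives loss $dk/\beta$. Our learners reduce it to about $rk$, where $r\le d$.

**Additional related work.** Appendix B credits the techniques that we build on.

### 1.1 Our Contribution: The Tradeoff Between Leakage, Duplication and Loss

**A continual release model.** Let $\mathcal X$ be a set of prompts, $\mathcal Y$ a vocabulary of finite size $V\ge2$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A stream is a sequence of entries $(x_1,y_1),\dots,(x_T,y_T)$. It is *realizable* if some $h\in\mathcal H$ agrees with every entry.

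Before round $t$, a learner uses the earlier entries to publish a model $q_t$, which gives a distribution $q_t(\cdot|x)$ on $\mathcal Y$ for each prompt $x$. The learner's loss is
$$\sum_{t\le T}\big(1-q_t(y_t|x_t)\big),$$
the expected number of wrong tokens that its models generate. Its output is the whole sequence $(q_1,\dots,q_T)$. We use the following equivalent form of the PIL condition.

**Definition 1** (Dwork et al., 2015; Anonymous, 2026)**.** *A learner is $(\alpha,\beta,k)$-PIL if the following holds. Take a set $\sigma$ of at most $k$ positions and fix the other entries arbitrarily. Fill $\sigma$ with any random variable $X$, let $Y$ be the output, and let $X'$ be an independent copy of $X$. Then every $[0,1]$-valued function $\phi$ satisfies*
$$\mathbb E\,\phi(X,Y)\le 2^\alpha\,\mathbb E\,\phi(X',Y)+\beta. \tag{1}$$

Our object of study is
$$M_{\mathcal H}(\alpha,\beta,k)=\sup_T\ \inf_{(\alpha,\beta,k)\text{-PIL learners}}\ \sup_{\text{realizable streams of length }T}\mathbb E[\text{loss}].$$
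If $\mathcal H$ has infinite Littlestone dimension, the loss is unbounded even without a protection constraint (Littlestone, 1988; Daniely et al., 2015). We therefore assume throughout that $1\le d=\mathrm{Ldim}(\mathcal H)<\infty$.

**The star rank.** The floor on the loss counts how many times in succession the target can reveal one exception from a very large pool.

**Definition 2.** *An $m$-star, for $m\ge2$, consists of distinct prompts $x_1,\dots,x_m$ and tokens $y_i\ne y_i'$ for $i\in[m]$. Its $i$-th branch in a class $\mathcal G$ is*
$$\mathcal G_i=\{h\in\mathcal G:\ h(x_i)=y_i'\ \text{ and }\ h(x_j)=y_j\text{ for all }j\neq i\}.$$
*Set $\mathrm{rk}_m(\emptyset)=-1$, and $\mathrm{rk}_m(\mathcal G)\ge0$ for nonempty $\mathcal G$. For $j\ge 0$, set $\mathrm{rk}_m(\mathcal G)\ge j+1$ if some $m$-star has $\mathrm{rk}_m(\mathcal G_i)\ge j$ for every $i$. The star rank is $\mathrm{rk}(\mathcal H)=\min_m\mathrm{rk}_m(\mathcal H)$.*

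For example, the indicators of sets of at most $a$ prompts in an infinite domain have star rank and Littlestone dimension $a$. Now add $a'$ prompts that may be labeled freely. The Littlestone dimension becomes $a+a'$. The star rank remains $a$, because every sufficiently wide star with nonempty branches has a branch that uses up one of the $a$ elements.

**Theorem 1.** *Let $\mathcal H$ be infinite and let $r=\mathrm{rk}(\mathcal H)$. Then $1\le r\le d$. For $\alpha\ge0$, $\beta\in(0,1/2]$ and $k\ge1$, write $\rho=\beta2^\alpha$.*

1. ***Full Tradeoff:*** *There is a constant $C_{\mathcal H}$ such that, for all $\alpha,\beta,k$,*
$$\frac{k}{200}\Big(1+\frac1\rho\Big)\le M_{\mathcal H}(\alpha,\beta,k)\le C_{\mathcal H}\,k\Big(1+\frac1\rho\Big).$$
2. ***Exact Floor:*** *We always have $M_{\mathcal H}(\alpha,\beta,k)\ge(1-\beta)r(k+1)$. For every $\gamma>0$ there is $N=N(\mathcal H,\gamma)$ such that, whenever $k\ge N$ and $\rho\ge N$,*
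$$M_{\mathcal H}(\alpha,\beta,k)\le\big((1-\beta)r+\gamma\big)k.$$
3. ***Noiseless Optimality:*** *For each $k$ there are a finite $R$ and a deterministic learner with the following properties. Its loss is at most $rk+O_{\mathcal H}(\sqrt{k\log 2k})$ on every realizable stream. It is $(\log_2(R/\beta),\beta,k)$-PIL for every $\beta$ and every horizon.*

Section 2 gives the lower bounds and Section 3 gives the learner. Appendix E combines them to prove Theorem 1.

## 2 Lower Bounds for PIL Learners

The proofs for this section are in Appendix C. Both bounds use streams chosen without seeing the learner's coins or releases.

### 2.1 A Floor That No Amount of Leakage Removes

**Theorem 2.** *Let $m$ be even and $T\ge \mathrm{rk}_m(\mathcal H)\,m/2$. For every $(\alpha,\beta,k)$-PIL learner, there is a realizable stream on which its expected loss is at least*
$$\Big(1-\beta-\frac{(k+2)2^{\alpha+2}}{m}\Big)(k+1)\,\mathrm{rk}_m(\mathcal H).$$

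The stream hides $k+1$ copies of one exception among ordinary entries from the same star. A learner that knows only $\alpha$ bits about the exception can accommodate it only by getting roughly a $2^{-\alpha}$ fraction of the ordinary entries wrong. If ordinary entries are $2^\alpha$ times as frequent, it gains nothing by doing so.

**Relation to reconstruction.** The exception has $\log_2m$ bits of entropy. The bound remains in force until $\alpha$ comes within $\log_2k+O(1)$ bits of this entropy. So the learner pays almost the full price unless it is allowed to reveal nearly the whole work.

### 2.2 The Cost of Small Leakage

**Theorem 3.** *Let $z_0$ be any entry, and let $d'$ be the Littlestone dimension of the hypotheses that agree with $z_0$. Fix $\kappa\ge1$ and $\delta>0$, and let $T$ be sufficiently large. Suppose that a learner satisfies*
$$\mathbb E_{S'}\phi\le\kappa\,\mathbb E_S\phi+\delta \tag{2}$$
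*for all streams $S,S'$ that differ in at most $k$ entries and all $[0,1]$-valued functions $\phi$ of its output. Then its expected loss on some realizable stream is at least $\frac{d'k}{4}\lfloor\frac1{5\delta}\rfloor$.*

*Moreover, every $(\alpha,\beta,k)$-PIL learner satisfies (2) with $\kappa=2^{\alpha+1}$ and $\delta=4\beta2^\alpha$.*

**Comparison to differential privacy.** Condition (2) is DP for groups of size $k$. A learner that derives its PIL guarantee from DP satisfies it with $\delta=\beta$. On an infinite class, such a learner has loss $\Omega(k/\beta)$ however large $\alpha$ is. By Theorem 1, the extra generality of PIL is worth a factor of order $\min\{2^\alpha,1/\beta\}$.

## 3 Implementing Optimal PIL Learners

The proofs for this section are in Appendix D. Fix $m\ge2$ and write $r_m=\mathrm{rk}_m(\mathcal H)$.

**Measuring leakage.** Suppose that, once the entries outside $\sigma$ are fixed, a mechanism has finitely many possible outputs. Let $P_z$ be its output law when $\sigma$ is filled with $z$. Its *$k$-capacity* is the supremum of $\sum_o\sup_zP_z(o)$ over all such fixings with $|\sigma|\le k$. For a deterministic mechanism, this is the largest size of a conditional range.

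**Lemma 1.** *A mechanism of $k$-capacity at most $R$ is $(\alpha,\beta,k)$-PIL whenever $\alpha\ge0$ and $\beta2^\alpha\ge R-1$.*

### 3.1 Preferring Generic Hypotheses

We enlarge $\mathcal H$ by functions that resemble many of its members, and reward the learner for choosing them. Let $\mathcal H[f,A]$ be the set of $h\in\mathcal H$ that agree with $f$ on a set $A$ of prompts. For $0\le j\le r_m+1$, put $t_j=d+(r_m+1-j)m$ and
$$\mathcal F_j=\{f\in\mathcal Y^{\mathcal X}:\ \mathrm{rk}_m(\mathcal H[f,A])\ge j\ \text{ whenever }|A|\le t_j\}.$$
Then $\mathcal H\subseteq\mathcal F_0$ and $\mathcal F_{r_m+1}=\emptyset$.

Let $\mathcal F=\bigcup_j\mathcal F_j$. The *level* $\mathrm{lev}(f)$ is the largest $j$ with $f\in\mathcal F_j$. Call $f\in\mathcal F$ *$A$-maximal* if no member of $\mathcal F$ of higher level agrees with $f$ on $A$.

**Lemma 2.** *For every $n\ge1$ and every set $A$ of at most $n$ prompts, at most $(nV)^d(3dmV)^d$ functions are $A$-maximal.*

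This already gives noiseless batch training. Write $\mathrm{err}_S(f)$ for the number of entries of $S$ that $f$ gets wrong.

**Corollary 1.** *Given any dataset $S$ of $n$ entries, output an $f\in\mathcal F$ that maximizes $k\,\mathrm{lev}(f)-\mathrm{err}_S(f)$, with ties broken toward higher level. Then $\mathrm{err}_S(f)\le\min_{h\in\mathcal H}\mathrm{err}_S(h)+kr_m$, and the $k$-capacity is at most $(3dmnV^2)^d$.*

### 3.2 The Online Learner

The online learner runs exponential weights over the functions whose score is nearly maximal. It updates in epochs, and the number of epochs is bounded independently of the group size.

Let $\overline{\mathcal H}$ be the class of functions that agree with some member of $\mathcal H$ on each set of at most $d+1$ prompts. It contains $\mathcal F$. Let $v$ be the VC dimension of the family of sets $\{f\in\overline{\mathcal H}:f(x)=y\}$, indexed by entries $(x,y)$. Appendix A shows that $v\le(dV)^{O(d)}$.

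The learner takes an accuracy $\eta\in(0,1/10]$ and an integer $K\ge1$. With $C_0$ a large absolute constant, set
$$\Lambda=\lceil C_0d\ln(dmV/\eta)\rceil,\qquad E=\lceil6(r_m+1)\Lambda/\eta^3\rceil,\qquad s=\lceil C_0v/\eta^4\rceil,$$
$$b=\lceil\eta^2K/\Lambda\rceil,\qquad \theta=\eta/(2b),\qquad w=b\lceil2\Lambda/\eta\rceil,\qquad\lambda=K+w+2b.$$

**Algorithm 1.** Start with an empty list $Z$ of stored entries. In each epoch $e=1,\dots,E$:

1. Give each $f\in\mathcal F$ the score $u(f)=\lambda\,\mathrm{lev}(f)-\mathrm{err}_Z(f)$.
2. Draw $\xi$ uniformly from $\{0,\dots,b-1\}$ and round the scores to $\tilde u(f)=b\lfloor(u(f)+\xi)/b\rfloor$.
3. Call $f$ *active* if $\tilde u(f)\ge\max\tilde u-w$. Let $\pi(f)\propto e^{\theta\tilde u(f)}$ on the active functions.
4. By a fixed rule depending only on $\pi$, choose active $f_1,\dots,f_s$ such that $p(y|x)=\frac1s|\{i:f_i(x)=y\}|$ is within $\eta^2$ of $\pi\{f:f(x)=y\}$ for all $(x,y)$.
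5. If some $y$ has $p(y|x)\ge1-\eta$, let $q(\cdot|x)$ be the point mass at $y$. Otherwise let $q(\cdot|x)=p(\cdot|x)$.
6. Draw $B$ uniformly from $\{b+1,\dots,2b\}$. Publish $q$ in each round, and store every entry on which it has positive loss. End the epoch once it has stored $B$ entries, except that epoch $E$ never ends.

Lemma 3 in Appendix D shows that the active set is finite. Step 4 is then possible by Fact 2.

**Theorem 4.** *Algorithm 1 has the following guarantees for every horizon.*

1. ***Accuracy:*** *On every realizable stream and for every outcome of its coins, its loss is at most*
$$Kr_m+17(r_m+1)(\eta K+\Lambda/\eta).$$
2. ***Leakage:*** *For $k\le K$, its $k$-capacity $R$ satisfies $\ln R\le\min\{\Gamma,\ \Gamma'k/K\}$. Here $\Gamma=O\big((r_m+1)v\Lambda^2/\eta^7\big)$, and $\Gamma'$ depends only on $\mathcal H$, $m$ and $\eta$.*
3. ***Noiseless Version:*** *If we always take $\xi=0$ and $B=2b$, its $K$-capacity is at most $e^\Gamma(3K+1)^E$.*

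**Parameter range.** Taking $K=k$ approaches the floor, with leakage independent of $k$. For fixed $\eta$, the noiseless version leaks only $O(\log k)$ further bits. Taking $K\gg k$ makes the capacity close to one, which covers small $\rho$. The choice $m=2$ is always available. It gives $r_m\le d$ and leakage polynomial in $d$, $v$, $\log V$ and $1/\eta$.

## 4 Future Work

Our learner is not computationally efficient, and our accuracy guarantee for it concerns realizable streams. Two quantitative questions also remain open. For small $\rho$, we determine the loss only up to a factor depending on $\mathcal H$. The lower bound is of order $dk/\rho$, while our constant $C_{\mathcal H}$ is far larger than $d$. For large $\rho$, we do not know whether randomized learners can reach $rk+O_{\mathcal H}(1)$.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been checked independently.

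## A Additional Preliminaries

We assume that all events considered are measurable.

**Littlestone dimension.** Write $\mathcal G|_{x,y}=\{h\in\mathcal G:h(x)=y\}$. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. For $j\ge0$, we have $\mathrm{Ldim}(\mathcal G)\ge j+1$ if there are $x$ and $y\ne y'$ such that $\mathcal G|_{x,y}$ and $\mathcal G|_{x,y'}$ both have dimension at least $j$. Unrolling this definition gives a binary tree of prompts, each of whose root-to-leaf paths agrees with a member of $\mathcal G$.

For nonempty $\mathcal G$, let $\mathrm{SOA}_{\mathcal G}(x)$ be a token $y$ that maximizes $\mathrm{Ldim}(\mathcal G|_{x,y})$. Every other token strictly lowers the dimension. Wherever all of $\mathcal G$ agrees, $\mathrm{SOA}_{\mathcal G}$ agrees too. Predicting with the SOA of the hypotheses consistent with the past gives loss at most $d$.

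A tree of depth $d+1$ for $\overline{\mathcal H}$ would also be one for $\mathcal H$. Hence $\mathrm{Ldim}(\overline{\mathcal H})=d$.

**Fact 1.** *A class of Littlestone dimension at most $j$ has at most $(nV)^j$ restrictions to any $n\ge1$ prompts.*

*Proof.* Restrict the class to those prompts and induct on $j$. The case $j=0$ is immediate. Each function other than the SOA lies in one of $n(V-1)$ subclasses of smaller dimension, and $1+n(V-1)(nV)^{j-1}\le(nV)^j$. □

We use two consequences.

- The disagreement sets $\{x:f(x)\ne f'(x)\}$, for $f,f'\in\overline{\mathcal H}$, have at most $(nV)^{2d}$ traces on $n$ prompts. Their VC dimension is therefore $O(d\log(dV))$.
- If the family defining $v$ shatters $2^n$ functions, then some $n$ entries distinguish all these functions. So $2^n\le(nV)^d$, which gives $v\le(dV)^{O(d)}$.

**Fact 2** (Li et al., 2001)**.** *There is an absolute constant $C$ with the following property. Take a set family of VC dimension at most $j$, where $j\ge1$, a finitely supported distribution, $\epsilon\in(0,1)$, and an integer $n\ge Cj/\epsilon^2$. Then there are $n$ points of the support, with repetitions allowed, whose empirical measure is within $\epsilon$ of the distribution on every set in the family.*

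**Star rank.** By induction, $\mathrm{rk}_m$ is monotone under inclusion. It is nonincreasing in $m$, because deleting a prompt from a star enlarges the remaining branches. It is at most the Littlestone dimension, because $x_1$ separates the first two branches.

## B Additional Discussion of Related Work

**Leakage measures.** For $k=1$, bounded conditional range is the noiseless privacy of Farokhi (2019). The logarithm of our capacity is a conditional maximal leakage. Lemma 1 refines bounds of Dwork et al. (2015), Esposito et al. (2021) and Anonymous (2026), which have $R$ in place of $R-1$. The difference matters when $\rho<1$.

**Ranks and stars.** Stars, and their link to minimal specifying sets, are due to Hanneke & Yang (2015). Trees of stars appear in the study of active learning by Hanneke et al. (2024). The star rank and the levels of Section 3.1 are modeled on the Cantor–Bendixson rank and on Shelah's (1990) local $\omega$-rank, which Bhaskar (2021) studies for set systems. Our proofs use no model theory.

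**Private learning of Littlestone classes.** Covering a class by the subclasses on which its SOA errs is part of the irreducibility technique of Ghazi et al. (2021) and Lyu (2025). Lyu also uses a halving argument over a data-dependent pool of candidates. Moran & Yan (2026) obtain nearly linear sample complexity for private batch learning. Our accuracy analysis uses the potential of Littlestone & Warmuth (1994).

**Horizon lower bounds.** Theorem 3 belongs to the line of Cohen et al. (2024), Li et al. (2024) and Sanyal (2026). From it we take the ideas of nested time windows, filler entries, and repetition down a Littlestone tree. We give a direct proof because we need groups of size $k$ and arbitrarily large $\kappa$. Averaging at a random scale comes from Drucker (2013) and Qiao & Valiant (2019). Deriving DP from two-point priors follows Balle et al. (2022).

## C Supplement to Section 2

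### C.1 Proof of Theorem 2

Assume that the claimed bound is positive. Put $N=m/2$, $r_m=\mathrm{rk}_m(\mathcal H)$ and $p=1/(1+2^\alpha)$. We draw a random realizable stream in $r_m$ phases.

**The stream.** At the start of phase $j$ we have a class $\mathcal G\subseteq\mathcal H$ that agrees with all earlier entries and has $\mathrm{rk}_m(\mathcal G)\ge r_m-j+1$. Take an $m$-star witnessing this, and draw $I$ uniformly from $[m]$. In each round, toss a fresh coin.

- With probability $p$, present the *exception* $(x_I,y_I')$.
- Otherwise present a *decoy* $(x_J,y_J)$. Here $J$ is uniform among the indices other than $I$ that have not yet served as decoys in this phase.

The phase ends after $k+1$ exceptions or $N$ rounds, whichever comes first. We then replace $\mathcal G$ by $\mathcal G_I$. After the last phase, we repeat the final entry until round $T$.

**One round.** Fix a round $t$ of a phase. Condition on the earlier phases, and on the coins and decoys of this phase before round $t$. These determine whether the phase is still running. Suppose that it is. Then $I$ is uniform on the set of unused indices, which has more than $N$ elements. The entries before round $t$ are fixed, except for at most $k$ copies of the exception.

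Let $J$ be the next decoy index, and put
$$a=\mathbb E\,q_t(y_I'|x_I),\qquad g=\mathbb E\,q_t(y_J'|x_J).$$
Let $I'$ be an independent copy of $I$. Given $I'\ne I$, it is distributed as $J$. Hence $\mathbb E\,q_t(y'_{I'}|x_{I'})\le g+1/N$.

Apply (1) to the positions of the exceptions, fixing the entries from round $t$ onward arbitrarily. This gives
$$a\le2^\alpha(g+1/N)+\beta.$$
If no exception has appeared yet, the same inequality holds because $q_t$ is independent of $I$.

The loss on a decoy is at least $q_t(y_J'|x_J)$. The expected loss in round $t$ is therefore at least
$$p(1-a)+(1-p)g=p(1-a+2^\alpha g)\ge p\,(1-\beta-2^\alpha/N).$$

**One phase.** The expected number of exceptions in a phase is $p$ times its expected length. The waiting time for $k+1$ successful coins has mean $(k+1)/p$. By Markov's inequality, the phase contains $k+1$ exceptions with probability at least $1-(k+1)/(pN)$. Its expected loss is thus at least
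$$(k+1)\Big(1-\frac{k+1}{pN}\Big)\Big(1-\beta-\frac{2^\alpha}N\Big)\ge(k+1)\Big(1-\beta-\frac{(k+2)2^{\alpha+1}}N\Big).$$
Sum over the phases, and fix a stream whose expected loss is at least the average. □

### C.2 Proof of Theorem 3

**PIL implies (2).** Let the input be $S'$ with probability $p=2^{-\alpha-1}$, and $S\ne S'$ otherwise. Apply (1) to the function $\mathbf 1[\text{the input is }S']\,\phi(Y)$. We get
$$p\,\mathbb E_{S'}\phi\le2^\alpha p\,\big(p\,\mathbb E_{S'}\phi+\mathbb E_S\phi\big)+\beta.$$
Rearranging gives $\mathbb E_{S'}\phi\le2^{\alpha+1}\mathbb E_S\phi+4\beta2^\alpha$.

**Setup for the lower bound.** Assume $d'\ge1$, since otherwise there is nothing to prove. Let $D=k+2$ and $G=\lfloor1/(5\delta)\rfloor$. Choose $N$ with $(\kappa+1)\sqrt{D/N}\le\delta/4$, and let $T\ge D^{NGd'}$.

We maintain a stream $S$ and a time window $I$ whose length is a power of $D$. All entries from the start of $I$ onward equal $z_0$. Initially every entry is $z_0$, and $I$ consists of the first $D^{NGd'}$ rounds.

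Fix an entry $(x,y)$. For an interval $J$, let $\mathrm{av}(J)$ be the average of $q_t(y|x)$ over $t\in J$. A *step* does the following.

1. Draw $\ell$ uniformly from $\{0,\dots,N-1\}$. Split $I$ into $D^\ell$ equal intervals and choose one of them, $J$, uniformly.
2. Split $J$ into equal consecutive intervals $J_0,\dots,J_{k+1}$.
3. In each of $J_1,\dots,J_k$, replace the entry at an independent uniform position by $(x,y)$.
4. Make $J_{k+1}$ the new window.

Let $S^i$ be the stream after the first $i$ replacements. We claim that, averaging over the choices in the step,
$$\mathbb E\big[\mathbb E_{S^{i-1}}\mathrm{av}(J_i)\big]\le\mathbb E_S\,\mathrm{av}(I)+5\delta/4\qquad(1\le i\le k+1). \tag{3}$$

**Proof of (3).** Put $\Delta_J=\max_i|\mathrm{av}(J_i)-\mathrm{av}(J_0)|\in[0,1]$. Fix any sequence of models. Starting from $I$, pass $N$ times to a uniformly chosen one of $D$ equal subintervals. The averages along this chain form a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. Hence
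$$\mathbb E_J\Delta_J^2\le4\,\mathbb E_J\sum_i\big(\mathrm{av}(J_i)-\mathrm{av}(J)\big)^2\le D/N.$$

All replacements come after $J_0$, so $\mathrm{av}(J_0)$ has the same law on $S^{i-1}$ as on $S$. Also $\mathrm{av}(J_0)\le\mathrm{av}(J)+\Delta_J$. Applying (2) to $\Delta_J$ gives
$$\mathbb E_{S^{i-1}}\mathrm{av}(J_i)\le\mathbb E_S\,\mathrm{av}(J_0)+\mathbb E_{S^{i-1}}\Delta_J\le\mathbb E_S\,\mathrm{av}(J)+(\kappa+1)\mathbb E_S\Delta_J+\delta.$$
Since $\mathbb E_J\mathrm{av}(J)=\mathrm{av}(I)$, averaging proves (3).

**Accumulating loss.** The model $q_t$ depends only on entries before round $t$. So for $i\le k$, the left side of (3) is the expected probability that the learner assigns to the correct token at the $i$-th new entry. Later replacements do not affect it. For $i=k+1$, the left side is the expected average over the new window.

Take a Littlestone tree of depth $d'$ for the hypotheses that agree with $z_0$. At the current node, with prompt $x$, one of the two outgoing tokens $y$ has $\mathbb E_S\,\mathrm{av}(I)\le1/2$. Perform $G$ steps with $(x,y)$, and then follow that edge.

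By (3), each of these $kG$ entries receives expected probability at most $1/2+5G\delta/4\le3/4$. Each step shrinks the window by a factor of at most $D^N$, so all $d'G$ steps are possible. The final stream is realizable and has expected loss at least $d'kG/4$. Fix a stream that attains at least this average. □

## D Supplement to Section 3

Throughout this appendix we write $r$ for $r_m$.

### D.1 Proof of Lemma 1

Let $\bar P(o)=\sup_zP_z(o)$ and $P(o)=\mathbb E\,P_X(o)$, discarding outputs with $\bar P(o)=0$. For every $[0,1]$-valued $\phi$,
$$\mathbb E\phi(X,Y)-2^\alpha\mathbb E\phi(X',Y)\le\sum_o\mathbb E\big(P_X(o)-2^\alpha P(o)\big)_+.$$
Fix $o$ and drop it from the notation. Since $P_X\le\bar P$, we have $(P_X-2^\alpha P)_+\le P_X(1-2^\alpha P/\bar P)_+$. The expectation of the right side is $(P/\bar P)(\bar P-2^\alpha P)_+$. This vanishes unless $P/\bar P<2^{-\alpha}$, so it is at most $2^{-\alpha}(\bar P-P)$. Summing over $o$ gives at most $2^{-\alpha}(R-1)\le\beta$. □

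### D.2 Proofs of Lemma 2 and Corollary 1

*Proof of Lemma 2.* By Fact 1, $\mathcal F$ has at most $(nV)^d$ restrictions to $A$. Fix one of them, $\tau$. All $A$-maximal functions that extend $\tau$ have the same level $j$, and no member of $\mathcal F_{j+1}$ extends $\tau$.

Let $\mathcal G$ be a finite nonempty set of these functions. We show by induction on $i=\mathrm{Ldim}(\mathcal G)$ that $|\mathcal G|\le(t_0V)^i$. This suffices, because $i\le d$ and $t_0\le3dm$. If $i=0$, then $|\mathcal G|=1$.

For $i\ge1$, let $g=\mathrm{SOA}_{\mathcal G}$. It extends $\tau$, so $g\notin\mathcal F_{j+1}$. Hence there is a set $A_1$ with
$$|A_1|\le t_{j+1}\qquad\text{and}\qquad\mathrm{rk}_m(\mathcal H[g,A_1])\le j. \tag{4}$$
Choose an inclusion-minimal finite set $A_2$ such that every $f\in\mathcal G\setminus\{g\}$ differs from $g$ somewhere on $A_1\cup A_2$. By minimality, $A_2$ is disjoint from $A_1$. Also by minimality, for each $x\in A_2$ some $f_x\in\mathcal G$ differs from $g$ at $x$ and nowhere else on $A_1\cup A_2$.

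Suppose that $A_2$ contains distinct prompts $x_1,\dots,x_m$. Form the star with $y_l=g(x_l)$ and $y_l'=f_{x_l}(x_l)$. Its $l$-th branch in $\mathcal H[g,A_1]$ is
$$\mathcal H\big[f_{x_l},\,A_1\cup\{x_1,\dots,x_m\}\big].$$
This branch has $\mathrm{rk}_m$ at least $j$, because $f_{x_l}\in\mathcal F_j$ and $|A_1|+m\le t_j$. That contradicts (4).

Therefore $|A_1\cup A_2|\le t_0-1$. Each member of $\mathcal G\setminus\{g\}$ lies in a class $\mathcal G|_{x,y}$ with $x\in A_1\cup A_2$ and $y\ne g(x)$. These classes have dimension less than $i$, so
$$|\mathcal G|\le1+(t_0-1)(V-1)(t_0V)^{i-1}\le(t_0V)^i.\qquad\square$$

*Proof of Corollary 1.* The error bound follows from $\mathcal H\subseteq\mathcal F$ and $0\le\mathrm{lev}\le r$. Now fix all but at most $k$ entries, and let $A$ be the set of their prompts. A function of higher level that agrees with the output on $A$ would gain at least $k$ from its level and make at most $k$ more errors. It would have been chosen instead. So the output is $A$-maximal, and Lemma 2 applies. □

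### D.3 The Active Functions Lie in a Short List

Scores are integers and are bounded above, so $u^*=\max u$ is attained. Since $w$ is a multiple of $b$,
$$u(f)\ge u^*-w\ \Longrightarrow\ f\text{ is active}\ \Longrightarrow\ u(f)>u^*-w-b. \tag{5}$$
Put $L=\lfloor\eta^3e^\Lambda/4\rfloor$. This number does not depend on $K$.

**Lemma 3.** *For every list $Z_0$ of at most $2bE$ entries, there is a set $\mathcal L(Z_0)$ of at most $L$ functions with the following property. If $Z$ consists of $Z_0$ and at most $K$ further entries, then for every $\xi$ all active functions lie in $\mathcal L(Z_0)$.*

*Proof.* Apply Fact 2 to the disagreement sets and the empirical distribution of the prompts in $Z_0$, with $\epsilon=1/(2E)$. We obtain a set $A$ of $O(E^2d\log(dV))$ prompts such that two members of $\mathcal F$ that agree on $A$ disagree on at most $b$ entries of $Z_0$. If $Z_0$ is empty, take $A=\emptyset$.

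Let $\mathcal L(Z_0)$ be the set of $A$-maximal functions. If $f\notin\mathcal L(Z_0)$, some $f'$ of higher level agrees with $f$ on $A$. Then
$$u^*\ge u(f')\ge u(f)+\lambda-b-K=u(f)+w+b,$$
so $f$ is not active by (5).

By Lemma 2 and the definition of $E$,
$$\ln\big(4|\mathcal L(Z_0)|/\eta^3\big)=O\big(d\ln(C_0dmV/\eta)\big),$$
with an implied constant independent of $C_0$. For a large enough absolute constant $C_0$, this is at most $\Lambda$. □

### D.4 Proof of Theorem 4: Accuracy

Let $u_e$ and $\mathcal A_e$ be the scores and the active set at the start of epoch $e$. Lemma 3 gives $|\mathcal A_e|\le L$. Define
$$W_e=\sum_{f\in\mathcal A_e}\exp(\theta u_e(f)),\qquad\mu_e(f)=\exp(\theta u_e(f))/W_e\quad(f\in\mathcal A_e).$$
Rounding changes differences of scores by less than $b$. So the distribution $\pi$ used in this epoch satisfies $\pi\le\exp(\eta/2)\,\mu_e$.

**One stored entry.** Let $\ell_q$ and $\ell_p$ be the losses of $q$ and $p$ on an entry stored in epoch $e$. Let $\ell_\pi$ and $\ell_\mu$ be the probabilities that a function drawn from $\pi$ or from $\mu_e$ gets it wrong.

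Since $\ell_q>0$, step 5 gives $\ell_p>\eta$ and $\ell_p\ge(1-\eta)\ell_q$. Step 4 gives $\ell_\pi\ge\ell_p-\eta^2\ge(1-\eta)\ell_p$. Finally, $\ell_\mu\ge(1-\eta)\ell_\pi$. Therefore
$$\ell_\mu\ge(1-\eta)^3\ell_q\qquad\text{and}\qquad\ell_\mu\ge\eta/2. \tag{6}$$

**One completed epoch.** Let $\ell_e$ be the sum of $\ell_\mu$ over the entries stored in the epoch. By (6), $\ell_e\ge b\eta/2$, so $\theta\ell_e\ge\eta^2/4$.

Each function errs on at most $2b=\eta/\theta$ of these entries. For $0\le a\le\eta$ we have $\exp(-a)\le1-(1-\eta)a$. Thus the members of $\mathcal A_e$ contribute at most $W_e(1-(1-\eta)\theta\ell_e)$ to $W_{e+1}$.

By (5), a newly active function has $u_{e+1}(f)\le u_e(f)<\max u_e-w$. Since $\theta w\ge\Lambda$, all such functions together contribute at most
$$L\exp(-\Lambda)W_e\le\tfrac14\eta^3W_e\le\eta\theta\ell_eW_e.$$
It follows that $W_{e+1}\le W_e\exp(-(1-2\eta)\theta\ell_e)$.

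**All epochs.** We have $W_1\le L\exp(\theta\lambda r)\le\exp(\theta(\lambda r+w))$. On a realizable stream some function always has nonnegative score, so $W_e\ge1$. Summing over the completed epochs gives
$$\sum_e\ell_e\le\frac{\lambda r+w}{1-2\eta},\qquad\text{where}\qquad\lambda r+w\le Kr+3(r+1)b\Lambda/\eta. \tag{7}$$
The second inequality uses $w+2b\le3b\Lambda/\eta$.

We have $\ell_e\ge b\eta/2$ and $K/b\le\Lambda/\eta^2$. So the number of completed epochs is at most
$$\frac4\eta\Big(\frac{r\Lambda}{\eta^2}+\frac{3(r+1)\Lambda}\eta\Big)\le\frac{5.2\,(r+1)\Lambda}{\eta^3}<E-1.$$
Epoch $E$ is therefore never reached, and the unfinished epoch has loss at most $2b$.

Entries that are not stored have zero loss. Also $(1-\eta)^{-3}(1-2\eta)^{-1}\le1+10\eta\le2$, and $2b\le b\Lambda/\eta\le\eta K+\Lambda/\eta$. By (6) and (7), the total loss is at most
$$(1+10\eta)(\lambda r+w)+2b\le Kr+17(r+1)(\eta K+\Lambda/\eta).\qquad\square$$

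### D.5 Proof of Theorem 4: Leakage

Fix a set $\sigma$ of at most $k\le K$ positions, and fix the entries outside it. We do not assume realizability. Record the model and the end time of each epoch, writing $\infty$ if it does not end. The output is a function of this record. Merging outputs cannot increase capacity, so it suffices to bound the capacity of the record.

The record is produced by at most $E$ choices of a model and at most $E$ choices of an end time, each using fresh coins. Fix a prefix of the record, and consider the fillings $z$ of $\sigma$ under which it has positive probability. For each kind of choice, we bound
$$\sum_o\sup_z\mathbb P_z[\text{the next item is }o\mid\text{the prefix}]. \tag{8}$$
The capacity is at most the product of these bounds. To see this, factor the probability of a record, take the supremum in each factor separately, and sum from the last item backward.

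**Choosing a model.** The prefix determines the list $Z_0$ of stored entries with positions outside $\sigma$. By Lemma 3, for every $z$ and $\xi$, all active functions lie in $\mathcal L(Z_0)$. Steps 4 and 5 can therefore produce at most $L^s$ models.

Put $u^0(f)=\lambda\,\mathrm{lev}(f)-\mathrm{err}_{Z_0}(f)$. For every $z$, the score of $f$ lies between $u^0(f)-k$ and $u^0(f)$. Call $\xi$ *good* if these two numbers round to the same value for every $f\in\mathcal L(Z_0)$. By a union bound, $\xi$ fails to be good with probability at most $Lk/b$.

The largest rounded score is attained in $\mathcal L(Z_0)$. So for good $\xi$, the active set, the distribution $\pi$ and the model do not depend on $z$. The sum (8) is at most the expectation over $\xi$ of the number of models that occur as $z$ varies. Hence it is at most
$$\min\{L^s,\ 1+L^{s+1}k/b\}.$$

**Choosing an end time.** Let $\tau_1<\dots<\tau_n$ be the positions outside $\sigma$, from the start of the epoch onward, on which the current model has positive loss. They do not depend on $z$.

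Each finite end time has probability at most $1/b$. It either lies in $\sigma$, or equals some $\tau_i$ with $b-k<i\le2b$. The end time $\infty$ has probability at most $\mathbb P[B>n]$.

The bounds for $\infty$ and for the times $\tau_i$ with $b<i\le2b$ sum to exactly one. At most $2k$ other times are possible. So (8) is at most $1+2k/b$.

**Combining the choices.** We have shown that
$$R\le\Big[(1+2k/b)\min\{L^s,\ 1+L^{s+1}k/b\}\Big]^E.$$
Since $k/b\le(\Lambda/\eta^2)(k/K)$ and $\ln L\le\Lambda$, part 2 holds with
$$\Gamma=E\big(s\Lambda+\ln(1+2\Lambda/\eta^2)\big),\qquad\Gamma'=E(2+L^{s+1})\Lambda/\eta^2.$$

In the noiseless version, each epoch has at most $L^s$ possible models. Since $b\le K$, it has at most $K+2b+1\le3K+1$ possible end times. This proves part 3. □

## E Proof of Theorem 1

Choose $m$ with $\mathrm{rk}_m(\mathcal H)=r$. Appendix A gives $r\le d$. If $r$ were zero, every member of $\mathcal F$ would be $\emptyset$-maximal, and $\mathcal H$ would be finite by Lemma 2. Hence $r\ge1$.

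**Exact floor.** Letting the star width tend to infinity in Theorem 2 gives $M_{\mathcal H}\ge(1-\beta)r(k+1)$.

For the upper bound, fix $\zeta\in(0,1)$ and take $K=k$. For small enough $\eta$ and all sufficiently large $k$, Algorithm 1 has loss at most $(r+\zeta)k$. By Lemma 1, it is $(\alpha,\zeta\beta,k)$-PIL once $\rho\ge e^\Gamma/\zeta$. This threshold does not depend on $k$.

Now run the unprotected SOA learner with probability $(1-\zeta)\beta$, and Algorithm 1 otherwise. The first branch contributes at most $(1-\zeta)\beta$ to the left side of (1), and a nonnegative amount to the right side. So the mixture is $(\alpha,\beta,k)$-PIL. Its expected loss is at most $(1-\beta+\zeta)(r+\zeta)k+d$. For small $\zeta$ and large $k$, this is at most $((1-\beta)r+\gamma)k$.

**Full tradeoff.** If $\rho>1/20$, the floor gives $M_{\mathcal H}\ge k/2\ge k(1+1/\rho)/42$.

Suppose that $\rho\le1/20$. Because $\mathcal H$ is infinite and $\mathcal Y$ is finite, some entry agrees with infinitely many hypotheses. Theorem 3 therefore applies with $d'\ge1$ and $\delta=4\rho$. It gives
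$$M_{\mathcal H}\ge\frac k4\Big\lfloor\frac1{20\rho}\Big\rfloor\ge\frac{k}{160\rho}\ge\frac k{200}\Big(1+\frac1\rho\Big).$$

For the upper bound, take $\eta=1/10$ and $K=\lceil\max\{1,\Gamma'\}\,k(1+1/\rho)\rceil$. Theorem 4 gives loss $O_{\mathcal H}(K)$ and
$$\ln R\le\frac\rho{1+\rho}\le\ln(1+\rho).$$
By Lemma 1, the learner is $(\alpha,\beta,k)$-PIL.

**Noiseless optimality.** Run the noiseless version with $K=k$ and $\eta=\min\{1/10,\sqrt{\ln(2k)/k}\}$. Then $\Lambda=O_{\mathcal H}(\log2k)$, so the loss is at most $rk+O_{\mathcal H}(\sqrt{k\log2k})$. Its capacity is at most $R=e^\Gamma(3k+1)^E$ for every horizon, and Lemma 1 gives the PIL guarantee. □
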